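# Half a Patient: A Finite-Sample Bernstein–von Mises Inequality for Bayesian Trial Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian trial succeeds when the posterior probability of a meaningful treatment effect is high. In large samples this probability is close to $\Phi(r)$, where $r$ is the signed root of the likelihood ratio statistic. We replace this approximation by a two-sided inequality with no error term. Under Jeffreys priors, the posterior probability lies between the values of $\Phi(r)$ obtained by changing the outcome of half a patient in each arm. The inequality holds for every sample size, margin and allocation, for any number of arms or strata, and for differences, ratios and odds ratios. One half is the best possible constant. We also treat dependent nonconjugate priors, and ordinal or nonparametric bounded outcomes. One consequence is a closed-form sample size that guarantees the confidence sought by the BESS method of Bi and Ji, whatever the control response rate. Another is a proof of Harremoës's conjecture that Fisher's exact test brackets the $G$-test in every $2\times2$ table.

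## 1 Introduction

### 1.1 Motivation

Bi and Ji (2024) size a trial by asking how many patients are needed to turn an anticipated observed effect, the *evidence*, into a given posterior probability, the *confidence*. Their estimator, BESS, is found by a search. For two arms with binary outcomes, a double integral is evaluated at each candidate sample size and each possible control rate.

For three conjugate models, they prove that confidence eventually increases with the sample size. Their simulations show an unexpectedly close agreement with frequentist calculations. They leave richer priors and composite outcomes for later work.

One question lies behind all of this: *how are sample size, evidence and confidence related in a finite trial?* The Bernstein–von Mises theorem gives the limiting relation. It offers no guarantee for a small trial, for rare responses, or far in the tail. We show that the limiting relation is valid in all these situations, up to the outcome of half a patient per arm.

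### 1.2 Review of Normal Bounds for Posterior Probabilities

Signed-root approximations to posterior probabilities are classical (Bickel and Ghosh, 1990; DiCiccio and Martin, 1991). Finite-sample Bernstein–von Mises theorems, such as that of Panov and Spokoiny (2015), cover general models. They contain error terms and become informative only when the sample is large enough.

Bounds without error terms are known for a single parameter. Alfers and Dinges (1984) treated beta and gamma laws, and Zubkov and Serov (2013) gave a complete proof of the binomial form. Harremoës and Tusnády (2012) treated Poisson laws, and Harremoës (2016) negative binomial laws. These proofs use an explicit one-dimensional density, which is unavailable once a nuisance parameter has been integrated out.

Less is known with nuisance parameters. Harremoës (2014) conjectured the corresponding inequality for $2\times2$ tables and checked it numerically. Belomestny et al. (2023) obtained normal bounds for the mean of one Dirichlet law, with multiplicative errors and conditions on the size of the parameters. Our main theorem contains the conjectured inequality and an error-free Dirichlet bound as special cases.

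### 1.3 Main Idea

Consider $x_1$ responders on treatment and $x_0$ on control, with response rates $\theta_1,\theta_0$ and Jeffreys priors. Let $r(x_1,x_0)$ be the signed likelihood root for testing $\theta_1-\theta_0\le\theta^*$. Asymptotic theory gives the following.

> **Statement 1.** For large samples, $\Pr(\theta_1-\theta_0>\theta^*\mid x_1,x_0)\approx\Phi\{r(x_1,x_0)\}$.

We prove the following.

> **Statement 2.** For every table without an empty cell and every margin $\theta^*$,
> $$\Phi\{r(x_1-\tfrac12,x_0+\tfrac12)\}\le\Pr(\theta_1-\theta_0>\theta^*\mid x_1,x_0)\le\Phi\{r(x_1+\tfrac12,x_0-\tfrac12)\}.$$

The proof does not evaluate the nuisance integral. We write each arm in cumulative hazard coordinates, such as $w=-\log(1-\theta)$. The treatment effect is a concave function of these coordinates, so the alternative hypothesis lies in a half-space. Each coordinate is in turn a convex function of a normal variable, and by the inequality of Ehrhard (1983) this property survives summation. It converts a comparison of moment generating functions, which can be checked one coordinate at a time, into a normal tail bound.

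This use of Ehrhard's inequality builds on Kwapień (1994), who compared the median and mean of a convex Gaussian functional, and on Paouris and Valettas (2018), who bounded its lower tail.

Section 2 describes the model, and Section 3 states the main results. Section 4 treats sharpness and coherence. Section 5 makes the comparison with frequentist tests, Section 6 gives a dose optimization example, and Section 7 concludes. Proofs are in the Appendix.

## 2 Probability Model

There are finitely many independent arms, indexed by $j$. A stratum within a treatment group may be counted as an arm. Each arm has a parameter $\theta_j$ and one of the outcome types in Table 1. Different types may be mixed.

A *scored* outcome takes values $0=u_0<u_1<\dots<u_m=1$ with probabilities $p_0,\dots,p_m$, and its parameter is the mean $\theta=\sum_i u_ip_i$. This covers ordinal endpoints and utilities that combine efficacy with toxicity. A binary outcome is the case $m=1$.

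**Table 1.** Outcome types, with the arm index omitted. Gamma laws are given by shape and rate.

| Outcome | Likelihood | Lower law | Upper law |
|---|---|---|---|
| Binary | $\theta^x(1-\theta)^{n-x}$ | $\mathrm{Beta}(x,n-x+1)$ | $\mathrm{Beta}(x+1,n-x)$ |
| Scored | $\prod_i p_i^{y_i}$ | $\mathrm{Dir}(y_0+1,y_1,\dots,y_m)$ | $\mathrm{Dir}(y_0,\dots,y_{m-1},y_m+1)$ |
| Count | $\theta^xe^{-n\theta}$ | $\mathrm{Gamma}(x,n)$ | $\mathrm{Gamma}(x+1,n)$ |
| Normal, $\sigma$ known | $e^{(x\theta-n\theta^2/2)/\sigma^2}$ | $N(x/n,\sigma^2/n)$ | $N(x/n,\sigma^2/n)$ |

Counts may be any nonnegative real numbers, and every arm has positive size. A zero shape parameter means that the corresponding probability or rate equals zero. Likelihoods are maximized over the open parameter space.

The treatment effect and the hypotheses are
$$\psi=\sum_j\beta_j\,g_j(\theta_j),\qquad H_0:\psi\le\theta^*\quad\text{vs.}\quad H_1:\psi>\theta^*. \tag{1}$$
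Here $\beta_j\ne0$, and $\theta^*$ lies in the range of $\psi$, which is an open interval. Each link $g_j$ is continuously differentiable with positive derivative, and satisfies the condition for its outcome type:

- **Binary or scored:** $\theta g'(\theta)$ is nondecreasing and $(1-\theta)g'(\theta)$ is nonincreasing. The identity, log, logit and probit links qualify.
- **Count:** $\theta g'(\theta)$ is nondecreasing and $g'(\theta)$ is nonincreasing. The identity and log links qualify.
- **Normal:** $g(\theta)=\theta$.

Thus (1) includes superiority and non-inferiority hypotheses for risk differences, risk ratios, odds ratios and rate ratios, as well as weighted sums of such contrasts over strata. At the endpoints, links are extended by their limits.

## 3 Confidence, Evidence and Sample Size

### 3.1 Confidence

Write $\mathbf x$ for all the data. The confidence is $\xi(\mathbf x)=\Pr(H_1\mid\mathbf x)$. Bi and Ji also allow the prior to be reweighted so that $H_1$ has a chosen probability. This multiplies the posterior odds by a constant, so it only changes the threshold that $\xi$ must reach.

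We use two reference posteriors, both with independent arms. The *pessimistic* posterior $\Pi^-_{\mathbf x}$ gives arm $j$ its lower law if $\beta_j>0$ and its upper law if $\beta_j<0$. The *optimistic* posterior $\Pi^+_{\mathbf x}$ does the reverse. For binary and scored outcomes, they add one patient to each arm, with the least or the most favourable outcome respectively. For two binary arms, they are the laws used in the melded intervals of Fay, Proschan and Brittain (2015).

### 3.2 Evidence

Let $\ell_0$ and $\ell_1$ be the suprema of the log-likelihood over $H_0$ and $H_1$. We summarize the data by the signed root
$$r(\mathbf x)=\operatorname{sign}(\ell_1-\ell_0)\sqrt{2|\ell_1-\ell_0|}. \tag{2}$$
Our main result places $\Phi(r)$ between the two reference posteriors.

**Theorem 1.** *For every model of Section 2 and all data $\mathbf x$,*
$$\Pi^-_{\mathbf x}(H_1)\le\Phi\{r(\mathbf x)\}\le\Pi^+_{\mathbf x}(H_1).$$

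The proof is in Appendices A.1–A.4.

Since counts need not be integers, a conjugate prior can be absorbed into the data. For example, a Dirichlet posterior whose first and last parameters are at least one is the lower law of one data set and the upper law of a neighbouring one. Theorem 1 then bounds its confidence from both sides.

Neither conjugacy nor prior independence is necessary. For binary, count and normal arms, let $\eta_j$ be the natural parameter: $\operatorname{logit}\theta_j$, $\log\theta_j$ or $\theta_j/\sigma_j^2$, respectively.

**Theorem 2.** *Suppose every arm is binary, count or normal. Let the prior have density $h(\boldsymbol\eta)>0$ with respect to the product of the Jeffreys priors, where*
$$|\log h(\boldsymbol\eta)-\log h(\boldsymbol\eta')|\le\sum_jL_j|\eta_j-\eta_j'|, \tag{3}$$
*and suppose the posterior is proper. Put $d_j=\operatorname{sign}(\beta_j)(L_j+\frac12)$ for binary and count arms, and $d_j=\operatorname{sign}(\beta_j)L_j$ for normal arms. Then*
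$$\Phi\{r(\mathbf x-\mathbf d)\}\le\xi(\mathbf x)\le\Phi\{r(\mathbf x+\mathbf d)\}.$$
*The shifts act on the totals $x_j$ and leave the sizes $n_j$ fixed. Each inequality holds whenever its shifted data have no negative count of events, responders or nonresponders.*

The proof is in Appendix A.5.

Jeffreys priors have $L_j=0$, which gives Statement 2. For binary arms, uniform and Haldane priors have $L_j=\frac12$. Condition (3) holds with finite constants for multivariate $t$ priors on the logits, so the arms may borrow strength from each other. It is also preserved by mixtures. A prior satisfying (3) is therefore worth at most $L_j$ changed outcomes in arm $j$, in addition to the half patient.

### 3.3 Sample Size

Consider the main setting of BESS. There are two binary arms with $n\ge1$ patients each, and $H_1$ is $\theta_1-\theta_0>\theta^*$ with $-1<\theta^*<1$. The priors are independent $\mathrm{Beta}(a,a)$ laws with $a>0$. Only the difference $k=x_1-x_0$ is anticipated, so the confidence must be guaranteed for every control count.

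Write $\operatorname{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$. For $-1\le d\le1$, set
$$N=n+2a-1,\qquad R(d)=\operatorname{sign}(d-\theta^*)\sqrt{4N\operatorname{kl}\Big(\frac{1+d}2,\frac{1+\theta^*}2\Big)}.$$

**Theorem 3.**

1. *If $(k-1)/N>\theta^*$, then $\xi\ge\Phi[R\{(k-1)/N\}]$ for every possible control count.*
2. *If $k+1\le N$, then $\xi\le\Phi[R\{(k+1)/N\}]$ at the central control count $x_0=(n-k)/2$.*
3. *Let $a=\frac12$, $\frac12<c<1$ and $\Delta=e-\theta^*>0$. If*
$$n\ge\frac{\{\Phi^{-1}(c)\}^2}{2\Delta^2}+\frac2\Delta, \tag{4}$$
*then $\xi\ge c$ for every data set with $(x_1-x_0)/n\ge e$.*

The proof is in Appendix A.6.

Parts 1 and 2 determine the worst-case confidence over real-valued control counts, up to one responder in either direction. Part 3 gives a planning statement that requires no search.

> **Statement 3.** Under Jeffreys priors, every sample size satisfying (4) turns evidence of at least $e$ into confidence of at least $c$, whatever control rate is observed.

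The term $2/\Delta$ has the form of the continuity correction of Fleiss, Tytun and Ury (1980). There it is part of an approximate power calculation. Here it gives a guarantee.

## 4 Properties of the Bounds

### 4.1 Sharpness

**Proposition 1.** *For every $L\ge0$, the shift $L+\frac12$ in Theorem 2 cannot be replaced by a smaller number in either inequality, even for one binary arm.*

The proof is in Appendix A.7.

### 4.2 $n$-Coherence up to One Patient

Bi and Ji call confidence *$n$-coherent* if it increases with the sample size at fixed evidence. They prove this beyond a threshold $n_{\min}$. If one patient per arm may change outcome, no threshold is needed, and the rate of increase is explicit.

Let $\lambda\mathbf x$ denote the data with all totals and sizes multiplied by $\lambda>0$.

**Corollary 1.** *For every model of Section 2,*
$$\Phi^{-1}\{\Pi^+_{\lambda\mathbf x}(H_1)\}\ge\sqrt\lambda\;r(\mathbf x)\ge\sqrt\lambda\;\Phi^{-1}\{\Pi^-_{\mathbf x}(H_1)\}.$$
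*In particular, if $r(\mathbf x)\ge0$, then $\Pi^+_{\lambda\mathbf x}(H_1)\ge\Pi^-_{\mathbf x}(H_1)$ for all $\lambda\ge1$.*

This follows from Theorem 1, because the log-likelihood is multiplied by $\lambda$ and so $r(\lambda\mathbf x)=\sqrt\lambda\,r(\mathbf x)$.

## 5 Comparison with Frequentist Methods

Theorem 2 gives a finite-sample explanation of the agreement seen by Bi and Ji. Wherever the shifted data are defined, the Bayesian rule $\xi\ge c$ lies between two continuity-corrected likelihood ratio tests of nominal level $1-c$. Two special cases of Theorem 1 are of separate interest.

### 5.1 Fisher's Exact Test and the $G$-Test

Take a $2\times2$ table with $x_j$ responders among $n_j$ patients, for $j=0,1$. Let $X$ have the hypergeometric law of the treatment count given all margins. Write $G^2=2\sum O\log(O/E)$, where $O$ and $E$ are the observed and expected counts in the four cells.

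**Corollary 2.** *For every such table,*
$$\Pr(X<x_1)\le\Phi\Big\{\operatorname{sign}\Big(\frac{x_1}{n_1}-\frac{x_0}{n_0}\Big)\sqrt{G^2}\Big\}\le\Pr(X\le x_1).$$

The proof is in Appendix A.8. This is the inequality conjectured by Harremoës (2014). It says that the one-sided $G$-test $p$-value always lies between Fisher's $p$-value for the observed table and that for the next more extreme table.

### 5.2 The Bayesian Bootstrap and Empirical Likelihood

Take any number of samples with values in $[0,1]$. In each sample, use the observed values together with $0$ and $1$ as the scores. Then $\Pi^-$ and $\Pi^+$ are the Bayesian bootstrap of Rubin (1981), with one endpoint observation appended to each sample. The statistic $r$ is the signed root of the empirical likelihood ratio (Owen, 1988), with mass also allowed at the endpoints.

Theorem 1 shows that these two bootstrap distributions bracket the normal calibration of empirical likelihood. This holds for every contrast of means, every sample size and every tail level.

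## 6 Demonstration with a Dose Optimization Trial

Suppose a lower dose is to be shown non-inferior to a higher dose with margin $\Delta$. We use Jeffreys priors without reweighting and anticipate equal observed response rates, so that $e=0$ and $\theta^*=-\Delta$.

Formula (4) gives a sufficient sample size. In the other direction, the identity $\operatorname{kl}(p,q)=\int_q^p(p-u)/\{u(1-u)\}\,du$ gives
$$R(1/n)^2\le\frac{2n(\Delta+1/n)^2}{1-\Delta^2}\qquad\text{for } n\ge1/\Delta.$$
If $n$ is even and the right side is below $\{\Phi^{-1}(c)\}^2$, part 2 of Theorem 3 shows that response rates of 50% in both arms fail to give confidence $c$.

**Table 2.** Sample sizes per dose, obtained from the two closed formulas.

| Margin $\Delta$ | Confidence $c$ | Proved insufficient | Proved sufficient |
|---|---|---|---|
| 0.10 | 0.900 | $n=58$ | every $n\ge103$ |
| 0.10 | 0.975 | $n=168$ | every $n\ge213$ |
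| 0.05 | 0.900 | $n=286$ | every $n\ge369$ |
| 0.05 | 0.975 | $n=724$ | every $n\ge809$ |

The gap is about $4/\Delta$ patients. It corresponds to one responder in either direction, which is the scale on which integer data can express the evidence.

## 7 Discussion

In the models studied here, the relation $\xi=\Phi(r)$ holds at every sample size once the data may move by a fixed number of patients. That number is one half under Jeffreys priors and $L+\frac12$ under (3). The allowance per arm does not depend on the number of nuisance parameters or on the tail level.

The results have limits. Corollary 1 does not assert exact monotonicity under a single prior. Theorem 3 brackets the required sample size, and the bracket is relatively wide for small trials with a low confidence threshold. The proof also uses a product likelihood, so it does not cover regression adjustment or unknown normal variances. It would be useful to know whether Theorem 2 holds, with shift $L+M/2$, in every natural exponential family whose variance function has slope at most $M$ in absolute value.

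## Appendix A

We use two classical inequalities.

- **Ehrhard (1983).** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. If $A,B$ are convex sets of measure in $(0,1)$ and $0\le\lambda\le1$, then
$$\Phi^{-1}\{\gamma(\lambda A+(1-\lambda)B)\}\ge\lambda\Phi^{-1}\{\gamma(A)\}+(1-\lambda)\Phi^{-1}\{\gamma(B)\}.$$
- **Harris (1960).** Let $U$ and $V$ be functions of finitely many independent real random variables. If $U$ is bounded and nondecreasing in each variable, and $V$ is integrable and nonincreasing in each, then $E(UV)\le E(U)E(V)$.

### A.1 Convex Functions of Normal Variables

Call a real random variable *Gauss-convex* if it has no atoms and is distributed as $f(\mathbf Z)$, where $f:\mathbb R^d\to\mathbb R$ is convex and $\mathbf Z$ is standard normal. The class is closed under translation and under positive linear combinations of independent members.

**Lemma 1.** *Let $X$ have a continuous distribution function $F$.*

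1. *$X$ is Gauss-convex if and only if $F<1$ everywhere and $\Phi^{-1}\circ F$ is concave on $\{F>0\}$.*
2. *If $F<1$ everywhere and $X$ is a weak limit of Gauss-convex variables, then $X$ is Gauss-convex.*
3. *If $X$ is Gauss-convex and $\Pr(X>0)=\Phi(z)$ with $z$ finite, then there is $b>0$ such that*
$$\log Ee^{sX}\ge sbz+\tfrac12s^2b^2\quad(s\ge0),\qquad\log Ee^{sX}\le sbz+\tfrac12s^2b^2\quad(s\le0). \tag{A.1}$$

*Proof.* Put $\zeta=\Phi^{-1}\circ F$.

(1) Suppose $X=f(\mathbf Z)$. A nonconstant convex function on $\mathbb R^d$ is continuous and unbounded above, so $F<1$. The sets $A_t=\{f\le t\}$ are convex, and $\lambda A_t+(1-\lambda)A_{t'}\subseteq A_{\lambda t+(1-\lambda)t'}$. Ehrhard's inequality therefore shows that $\zeta$ is concave.

Conversely, suppose $F<1$ and $\zeta$ is concave. Since $\zeta$ is nondecreasing and unbounded above, it is strictly increasing. It maps $\{F>0\}$ onto $\mathbb R$. Its inverse is convex, and $X$ is distributed as $\zeta^{-1}(Z)$ with $Z\sim N(0,1)$.

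(2) This follows from (1), because pointwise limits of concave functions are concave.

(3) Zero is an interior point of $\{F>0\}$, and $\zeta(0)=-z$. A supporting line of $\zeta$ at zero has positive slope, say $1/b$. Hence $F(t)\le\Phi(t/b-z)$ for all $t$. That is, $X$ is stochastically at least as large as $b(Z+z)$. The function $t\mapsto e^{st}$ is increasing for $s>0$ and decreasing for $s<0$, which gives (A.1). $\square$

### A.2 The Basic Inequality

Let $D$ be an open interval, $W$ a $D$-valued random variable with positive density on $D$, and $I$ a function on $D$. Call $(W,I)$ a *matched pair* if the following conditions hold.

- **(M1)** $W$ is Gauss-convex.
- **(M2)** $I$ is continuously differentiable and strictly convex, with minimum $0$ and compact sublevel sets. Moreover, $I'(D)=(-\infty,\bar s)$ for some $\bar s\in(0,\infty]$.
- **(M3)** For $s<\bar s$, the function $K(s)=\log Ee^{sW}$ is finite and satisfies $K'(s)\le(I')^{-1}(s)$.

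The Legendre transform $I^*(s)=\sup_w\{sw-I(w)\}$ has derivative $(I')^{-1}(s)$ for $s<\bar s$. Also $I^*(0)=K(0)=0$. Integrating (M3) from zero gives
$$K(s)\le I^*(s)\quad(0\le s<\bar s),\qquad K(s)\ge I^*(s)\quad(s\le0). \tag{A.2}$$

**Lemma 2.** *Let $(W_i,I_i)$, $i=1,\dots,d$, be matched pairs on intervals $D_i$, with the $W_i$ independent. Put $I(\mathbf w)=\sum_iI_i(w_i)$, and let $\mathbf w^0$ be its minimizer. Let $\Psi$ be concave and continuously differentiable on $\prod_iD_i$, with positive partial derivatives. For $t$ in the range of $\Psi$, define*
$$r=\operatorname{sign}\{\Psi(\mathbf w^0)-t\}\sqrt{2\min_{\Psi(\mathbf w)=t}I(\mathbf w)}.$$
*Then $\Pr\{\Psi(\mathbf W)>t\}\le\Phi(r)$.*

*Proof.* By compactness, the minimum is attained at some $\hat{\mathbf w}$, and $I(\hat{\mathbf w})=r^2/2$. Put $\mathbf v=\nabla\Psi(\hat{\mathbf w})$. The Lagrange condition gives $\nabla I(\hat{\mathbf w})=\hat s\,\mathbf v$ for some real $\hat s$.

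Let $X=\mathbf v\cdot(\mathbf W-\hat{\mathbf w})$. Since every $v_i$ is positive, $X$ is Gauss-convex. It takes both signs with positive probability, so $\Pr(X>0)=\Phi(z)$ for some finite $z$. By concavity, $\Psi(\mathbf W)\le t+X$. It therefore suffices to prove that $z\le r$.

Let $b$ be as in (A.1), and define
$$\Lambda(s)=\sum_i\{I_i^*(sv_i)-sv_i\hat w_i\}=\sup_{\mathbf w}\{s\,\mathbf v\cdot(\mathbf w-\hat{\mathbf w})-I(\mathbf w)\}.$$
Taking $\mathbf w=\hat{\mathbf w}$ shows that $\Lambda(s)\ge-r^2/2$ for all $s$. Equality holds at $s=\hat s$, because $\hat{\mathbf w}$ is then a stationary point of the concave function being maximized.

*Case 1: $\Psi(\mathbf w^0)\ge t$.* Here $r\ge0$, so we may assume $z>0$. Apply (A.1) and (A.2) at $s=-z/b<0$:
$$-z^2/2\ \ge\ \log Ee^{sX}\ \ge\ \Lambda(s)\ \ge\ -r^2/2.$$
Thus $z\le r$.

*Case 2: $\Psi(\mathbf w^0)<t$.* Here $r<0$. We first show that $\hat s>0$. Every segment from $\mathbf w^0$ to a point of $\{\Psi\ge t\}$ meets $\{\Psi=t\}$, and $I$ increases along it. Hence $\hat{\mathbf w}$ minimizes $I$ over $\{\Psi\ge t\}$. If $\hat s<0$, a small step from $\hat{\mathbf w}$ in the direction $\mathbf v$ would increase $\Psi$ and decrease $I$, which is impossible. If $\hat s=0$, then $\hat{\mathbf w}=\mathbf w^0$, which is also impossible.

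Since $0<\hat sv_i=I_i'(\hat w_i)<\bar s_i$, we may apply (A.2) and (A.1) at $\hat s$:
$$-r^2/2=\Lambda(\hat s)\ \ge\ \log Ee^{\hat sX}\ \ge\ \hat sbz+\tfrac12\hat s^2b^2.$$
Therefore
$$z\le-\frac12\Big(\frac{r^2}{\hat sb}+\hat sb\Big)\le-|r|=r.\qquad\square$$

### A.3 Four Matched Pairs

**Lemma 3.** *In each of the following cases, $W$ and $I=\max\ell-\ell$ form a matched pair. In (a)–(c), the numbers $x,y,n$ are positive. In (d), $x$ is real and $n>0$.*

- *(a) $W=-\log B$ with $B\sim\mathrm{Beta}(y+1,x)$, and $\ell(w)=x\log(1-e^{-w})-yw$ on $(0,\infty)$.*
- *(b) $W\sim\mathrm{Gamma}(x,n)$, and $\ell(w)=x\log w-nw$ on $(0,\infty)$.*
- *(c) $W=-\log T$ with $T\sim\mathrm{Gamma}(x+1,n)$, and $\ell(w)=-xw-ne^{-w}$ on $\mathbb R$.*
- *(d) $W\sim N(x/n,\sigma^2/n)$, and $\ell(w)=(xw-nw^2/2)/\sigma^2$ on $\mathbb R$.*

*Proof.* **(M1).** Consider (a), first with $x\le1$. The density $f(w)\propto e^{-(y+1)w}(1-e^{-w})^{x-1}$ is log-convex. By Hölder's inequality, so is the survival function $S(w)=\int_0^\infty f(w+u)\,du$. The cumulative hazard $C=-\log S$ is therefore increasing and concave, and $C^{-1}$ is increasing and convex. Now $W$ is distributed as $C^{-1}\{-\log\Phi(Z)\}$, and $-\log\Phi$ is convex. Hence $W$ is Gauss-convex.

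For general $x$, choose an integer $m\ge x$. The variable $B$ is distributed as a product of independent $\mathrm{Beta}(y+1+lx/m,\,x/m)$ variables, $l=0,\dots,m-1$. Thus $W$ is a sum of independent Gauss-convex variables.

The variable in (b) is the weak limit of $-(y/n)\log B$ as $y\to\infty$, with $B\sim\mathrm{Beta}(y+1,x)$. The variable in (c) is the weak limit of $-\log(mB/n)$ as $m\to\infty$, with $B\sim\mathrm{Beta}(x+1,m)$. Part 2 of Lemma 1 applies to both. Case (d) is immediate.

**(M2).** Each $\ell$ is smooth and strictly concave, and tends to $-\infty$ at both ends of its domain. Differentiation gives $\bar s=y,\ n,\ x,\ \infty$ in the four cases.

**(M3).** For $u>0$,
$$(\log\Gamma)''(u+1)=\sum_{l\ge1}\frac1{(u+l)^2}<\frac1u,\qquad(\log\Gamma)'(u+1)\ge\log\frac{\Gamma(u+1)}{\Gamma(u)}=\log u.$$
The second inequality follows from the convexity of $\log\Gamma$.

In (a), $K(s)=\log\Gamma(y+1-s)-\log\Gamma(x+y+1-s)+\text{const}$. For $s<y$,
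$$K'(s)=\int_y^{x+y}(\log\Gamma)''(u-s+1)\,du\le\log\frac{x+y-s}{y-s}=(I')^{-1}(s).$$
In (c), for $s<x$,
$$K'(s)=\log n-(\log\Gamma)'(x-s+1)\le\log\frac n{x-s}=(I')^{-1}(s).$$
In (b), both sides of (M3) equal $x/(n-s)$. In (d), both equal $(x+\sigma^2s)/n$. $\square$

### A.4 Proof of Theorem 1

**Step 1: Coordinates.** Suppose first that all counts in the binary, scored and count arms are positive. In each arm we construct coordinates with two properties:

- Under $\Pi^-$ they are independent, and together with the terms of the log-likelihood they form matched pairs.
- The contribution $\beta g(\theta)$ is concave in them, with positive partial derivatives.

*Scored or binary arm, $\beta>0$.* Put $P_i=p_0+\dots+p_i$ and $Y_i=y_0+\dots+y_i$. Define $w_i=\log(P_i/P_{i-1})$ for $i=1,\dots,m$. This maps the open simplex bijectively onto $(0,\infty)^m$, and
$$\sum_{i=0}^my_i\log p_i=\sum_{i=1}^m\{y_i\log(1-e^{-w_i})-Y_{i-1}w_i\}.$$
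Under $\mathrm{Dir}(y_0+1,y_1,\dots,y_m)$, the stick-breaking ratios $e^{-w_i}$ are independent with laws $\mathrm{Beta}(Y_{i-1}+1,y_i)$. Each coordinate is thus of type (a). The single added patient supplies the extra unit in all $m$ beta laws.

Summation by parts gives
$$1-\theta=\sum_{i=1}^m(u_i-u_{i-1})\exp\{-(w_i+\dots+w_m)\}.$$
Since log-sum-exp is convex, $\tau=-\log(1-\theta)$ is concave in $\mathbf w$. Its partial derivatives are positive. The function $\tau\mapsto g(1-e^{-\tau})$ has derivative $(1-\theta)g'(\theta)$, which is positive and nonincreasing. Hence $\beta g(\theta)$ has the required properties.

*Scored or binary arm, $\beta<0$.* Replace each score $u$ by $1-u$, the link by $\theta\mapsto-g(1-\theta)$, and $\beta$ by $|\beta|$. The new link satisfies the conditions of Section 2, and the upper law becomes the lower law. This is the previous case.

*Count arm.* If $\beta>0$, take $w=\theta$. This is of type (b), and $g$ is increasing and concave. If $\beta<0$, take $w=-\log\theta$, which is of type (c). The derivative of $\beta g(e^{-w})$ is $|\beta|\,\theta g'(\theta)$, which is positive and nonincreasing in $w$.

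*Normal arm.* Take $w=\operatorname{sign}(\beta)\,\theta$, which is of type (d).

**Step 2: The first inequality for positive counts.** Collect the coordinates of all arms. The effect becomes $\psi=\Psi(\mathbf w)$, where $\Psi$ satisfies the conditions of Lemma 2. The function $I$ is the maximal log-likelihood minus the log-likelihood.

The infimum of $I$ over the hypothesis containing $\mathbf w^0$ is zero. Its infimum over the other hypothesis equals its minimum over $\{\Psi=\theta^*\}$. Indeed, $I$ increases along segments from $\mathbf w^0$, and every point of $\{\Psi=\theta^*\}$ is a limit of points from either side. The quantity $r$ of Lemma 2 with $t=\theta^*$ is therefore the signed root (2). This proves $\Pi^-_{\mathbf x}(H_1)\le\Phi\{r(\mathbf x)\}$.

**Step 3: Zero counts.** Let $\mathbf x_\varepsilon$ be obtained by adding $\varepsilon$ to every category count and every event count. As functions of $\varepsilon\in[0,1]$, both $\ell_0$ and $\ell_1$ are finite suprema of affine functions. They are thus convex and lower semicontinuous, and so continuous at zero. Hence $r(\mathbf x_\varepsilon)\to r(\mathbf x)$.

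The laws $\Pi^-_{\mathbf x_\varepsilon}$ converge weakly to $\Pi^-_{\mathbf x}$. Under the limit, no arm has mass at its favourable endpoint, so no term of $\psi$ equals $+\infty$. It follows that $\psi$ converges in law in $[-\infty,\infty)$. Since $(\theta^*,\infty)$ is open,
$$\Pi^-_{\mathbf x}(H_1)\le\liminf_{\varepsilon\downarrow0}\Pi^-_{\mathbf x_\varepsilon}(H_1)\le\Phi\{r(\mathbf x)\}.$$

**Step 4: The second inequality.** Apply the first inequality to $-\psi$ and $-\theta^*$. This exchanges $\Pi^-$ with $\Pi^+$ and changes the sign of $r$. We obtain $\Pi^+_{\mathbf x}(\psi<\theta^*)\le\Phi\{-r(\mathbf x)\}$.

It remains to check that $\Pi^+_{\mathbf x}(\psi=\theta^*)=0$. If some arm is nondegenerate under $\Pi^+$, then $\psi$ has no finite atom. Otherwise every arm is at its favourable endpoint, and $\psi>\theta^*$. $\square$

### A.5 Proof of Theorem 2

Put $\epsilon_j=\operatorname{sign}(\beta_j)$. By Table 1, the law of arm $j$ under $\Pi^-_{\mathbf x+\mathbf d}$ is, for either sign of $\beta_j$,

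- $\mathrm{Beta}(x_j+\frac12+\epsilon_jL_j,\ n_j-x_j+\frac12-\epsilon_jL_j)$ for a binary arm;
- $\mathrm{Gamma}(x_j+\frac12+\epsilon_jL_j,\ n_j)$ for a count arm;
- $N\{(x_j+\epsilon_jL_j)/n_j,\ \sigma_j^2/n_j\}$ for a normal arm.

All shape parameters are positive. In each case the law is the Jeffreys posterior tilted by $e^{\epsilon_jL_j\eta_j}$. The actual posterior therefore has density with respect to $\Pi^-_{\mathbf x+\mathbf d}$ proportional to
$$V=h(\boldsymbol\eta)\exp\Big(-\sum_j\epsilon_jL_j\eta_j\Big).$$
This function is integrable because the posterior is proper. By (3), it is nonincreasing in each of the independent variables $\epsilon_j\eta_j$. The indicator of $H_1$ is nondecreasing in each of them. Harris's inequality and Theorem 1 give
$$\xi(\mathbf x)=\frac{E(\mathbf 1_{H_1}V)}{E(V)}\le\Pi^-_{\mathbf x+\mathbf d}(H_1)\le\Phi\{r(\mathbf x+\mathbf d)\}.$$
The posterior law of $\psi$ has no atoms, so the lower bound follows by applying this to $-\psi$ and $-\theta^*$. $\square$

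### A.6 Proof of Theorem 3

The function $\operatorname{kl}$ is jointly convex, and $\operatorname{kl}(p,q)=\operatorname{kl}(1-p,1-q)$. Hence
$$\operatorname{kl}(p_1,\theta_1)+\operatorname{kl}(p_0,\theta_0)\ge2\operatorname{kl}\Big(\frac{1+p_1-p_0}2,\frac{1+\theta_1-\theta_0}2\Big), \tag{A.3}$$
with equality if $p_1+p_0=\theta_1+\theta_0=1$. Also, $\operatorname{kl}(p,q)$ increases as $q$ moves away from $p$. For data with $N$ patients per arm and proportions $p_1,p_0$, it follows that
$$r\ge R(p_1-p_0)\ \text{ if }p_1-p_0>\theta^*,\qquad r=R(p_1-p_0)\ \text{ if }p_1+p_0=1. \tag{A.4}$$

**Part 1.** Put $p_1=(x_1+a-1)/N$ and $p_0=(x_0+a)/N$. Then $p_1<1$, $p_0>0$, and $d=p_1-p_0=(k-1)/N>\theta^*$.

If $p_1\ge0$ and $p_0\le1$, the posterior is $\Pi^+$ for these proportions with $N$ patients per arm. Theorem 1 and (A.4) give the claim.

Suppose instead that $p_1<0$. Then $-p_0>d>\theta^*$, so $0<p_0<-\theta^*<1$. Theorem 1 for the control arm alone gives
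$$\xi\ge\Pr(\theta_0<-\theta^*\mid x_0)\ge\Phi\big\{\sqrt{2N\operatorname{kl}(p_0,-\theta^*)}\big\}.$$
Apply (A.3) with $\operatorname{kl}(0,0)=0$ as its first term. It shows that the square root is at least $R(-p_0)$, which is at least $R(d)$.

The case $p_0>1$ reduces to this one under the map $(\theta_1,\theta_0)\mapsto(1-\theta_0,1-\theta_1)$.

**Part 2.** Put $d=(k+1)/N$, which lies in $[-1,1]$. At the central control count, the posterior is $\Pi^-$ for $N$ patients per arm and the proportions
$$p_1=\frac{x_1+a}N=\frac{1+d}2,\qquad p_0=\frac{x_0+a-1}N=\frac{1-d}2.$$
Theorem 1 and the equality in (A.4) give the claim.

**Part 3.** Here $N=n$. By (4), $d=(k-1)/n$ satisfies $d-\theta^*\ge\Delta-1/n>0$. Pinsker's inequality $\operatorname{kl}(p,q)\ge2(p-q)^2$ gives
$$R(d)^2\ge2n(\Delta-1/n)^2\ge2\Delta^2(n-2/\Delta)\ge\{\Phi^{-1}(c)\}^2.$$
Part 1 now shows that $\xi\ge c$. $\square$

### A.7 Proof of Proposition 1

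Take one binary arm with $H_1:\theta>\theta^*$ and $h(\eta)=e^{L\eta}$. Choose data with $x>0$ and $x+L+\frac12\le n$. The posterior is $\mathrm{Beta}(x+L+\frac12,\,n-x-L+\frac12)$. As $\theta^*\downarrow0$,
$$1-\xi\asymp(\theta^*)^{x+L+1/2}.$$
For a shift $0\le d<L+\frac12$, we have $r(x+d)^2/2=(x+d)\log(1/\theta^*)+O(1)$. Therefore
$$1-\Phi\{r(x+d)\}\asymp\frac{(\theta^*)^{x+d}}{\sqrt{\log(1/\theta^*)}}.$$
For small $\theta^*$ this exceeds $1-\xi$, so the upper bound with shift $d$ fails. Exchanging responders and nonresponders gives the same conclusion for the lower bound. $\square$

### A.8 Proof of Corollary 2

Take $\psi=\theta_1-\theta_0$ and $\theta^*=0$. Then $r$ is the signed square root of $G^2$. The link between the reference posteriors and Fisher's test is the identity of Altham (1969). We include a short proof.

Let $U_{(i)}$ and $V_{(i)}$ be the order statistics of independent uniform samples of sizes $n_1$ and $n_0$. Set $U_{(0)}=V_{(0)}=0$ and $U_{(n_1+1)}=V_{(n_0+1)}=1$. Let $X$ count the members of the first sample among the $x_1+x_0$ smallest pooled values. Then $X$ has the required hypergeometric law, and
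$$\Pi^-(H_1)=\Pr\{U_{(x_1)}>V_{(x_0+1)}\}=\Pr(X<x_1),$$
$$\Pi^+(H_1)=\Pr\{U_{(x_1+1)}>V_{(x_0)}\}=\Pr(X\le x_1).$$
The result follows from Theorem 1. $\square$
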